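\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\bh}{\mathbf h}
\newcommand{\br}{\mathbf r}
\newcommand{\Sine}{\operatorname{Sine}}
\newcommand{\Car}{\operatorname{Car}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\title{Bulk statistics of products of tridiagonal $\beta$-Laguerre matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We find the local limit of the eigenvalues of a product of $M$ independent tridiagonal $\beta$-Laguerre matrices, for fixed $M$ and convergent aspect ratios, at every bulk energy with at most one exception. If the limiting ratios agree, the limit is $\Sine_{M\beta}$. If they do not, it is an explicit Brownian carousel which varies with the energy and is not $\Sine_{\beta'}$ for any $\beta'>0$.
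\end{abstract}
\maketitle

\section{Introduction}
Multiplying random matrices changes their limiting spectral density, but for invariant ensembles one expects the local statistics to stay the same. For instance, the squared singular values of a product of a fixed number of complex Ginibre matrices follow the sine kernel in the bulk \cite{LWZ}. Gelbaum \cite{G} found that tridiagonal models behave differently at the edge. The largest eigenvalue of a product of two independent tridiagonal $\beta$-Laguerre matrices has a Tracy--Widom limit with a new parameter $\beta_0$, which is $2\beta$ for identically distributed factors and otherwise depends on their aspect ratios. We ask whether $\beta_0$ is a Dyson index of the product in the usual sense, that is, whether it also governs the eigenvalues in the bulk. It does when the aspect ratios agree. When they differ, no value of the index describes the bulk.

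Let $\chi_d$ denote the square root of a chi-square variable with $d$ degrees of freedom. For $\beta>0$ and $\kappa\ge n$, let $B_n^\kappa$ be the lower bidiagonal matrix with independent entries $\chi_{\beta\kappa},\dots,\chi_{\beta(\kappa-n+1)}$ on the diagonal and $\chi_{\beta(n-1)},\dots,\chi_\beta$ below it. The eigenvalues of $X_n^\kappa=(\beta n)^{-1}(B_n^\kappa)^TB_n^\kappa$ form a rescaled $\beta$-Laguerre ensemble \cite{DE}. Fix $M\ge1$, take independent $X_j\sim X_n^{\kappa_j}$, and put
\[P_n=X_1X_2\cdots X_M,\qquad\text{where }\ \kappa_j/n\to1+g_j\in[1,\infty).\]
For $M=2$ this is, up to a scalar, the matrix of \cite{G}. Each factor is almost surely an oscillatory matrix. Hence so is $P_n$, and its eigenvalues $z_1,\dots,z_n$ are positive and simple \cite[Chapter II]{GK}.

The limits are Brownian carousels in the sense of Valk\'o and Vir\'ag \cite{VV}. Let $f\ge0$ be integrable on $[0,\infty)$ and vanish at infinity, and let $W$ be a complex Brownian motion with standard real and imaginary parts. Solve
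\begin{equation}\label{sse}
d\alpha_\lambda=\lambda f\,dt+\Re\big((e^{-i\alpha_\lambda}-1)\,dW\big),\qquad\alpha_\lambda(0)=0,\quad\lambda\in\R.
\end{equation}
Then $N(\lambda)=\alpha_\lambda(\infty)/2\pi$ is the counting function of a translation and reflection invariant point process, which we call $\Car(f)$. The choice $f(t)=\frac\beta4e^{-\beta t/4}$ gives $\Sine_\beta$.

To define the relevant $f$, let
\[E_\pm=\prod_j\big(\sqrt{1+g_j}\pm1\big)^2,\qquad E_0=\prod_jg_j.\]
Call $E$ \emph{admissible} if $E_-<E<E_+$ and $E\ne E_0$. If some $g_j$ vanishes, the second condition excludes nothing. For admissible $E$ set
\[\sigma=\operatorname{sign}(E-E_0),\qquad a_j=a_j(s)=\sqrt{s+g_j},\qquad b=b(s)=\sigma\sqrt s.\]
The product $\prod_j(a_j+\sqrt s)^2$ increases strictly from $E_0$, and $\prod_j(a_j-\sqrt s)^2$ is $E_0^2$ divided by it. So there is a unique $s_*\in(0,1)$ with $\prod_j(a_j+b)^2=E$, and for each $s>s_*$ there is a unique $\theta(s)\in(0,\pi)$ with
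\[\prod_jx_j=E,\qquad x_j=|a_j+be^{i\theta}|^2.\]
Define
\begin{gather*}
v(s)=2\sqrt s\,\sin\theta\sum_j\frac{a_j}{x_j},\qquad S(s)=\sum_j\frac1{x_j},\qquad\rho=\frac1\pi\int_{s_*}^1\frac{ds}{v(s)},\\
\tau(s)=\frac8\beta\int_s^1\frac{S(u)}{v(u)^2}\,du,\qquad f_E(\tau(s))=\frac{\beta\,v(s)}{8\pi\rho\,S(s)}.
\end{gather*}
The function $v^2$ has a simple zero at $s_*$, by \eqref{dc} below. Thus $\tau$ maps $(s_*,1]$ onto $[0,\infty)$, and $\int f_E=1$.

\begin{thm}\label{main}
Fix $\beta>0$, $M\ge1$ and $g_1,\dots,g_M\ge0$. For every admissible $E$,
\[\big\{2\pi\rho\,n\log(z_k/E):1\le k\le n\big\}\stackrel d\to\Car(f_E)\]
in the vague topology.
\end{thm}

\begin{thm}\label{class}
Let $E$ be admissible.
\begin{enumerate}
\item[(a)] If $g_1=\dots=g_M$, then $\Car(f_E)=\Sine_{M\beta}$.
\item[(b)] If the $g_j$ are not all equal, then $\Car(f_E)\ne\Sine_{\beta'}$ for every $\beta'>0$.
\item[(c)] The counting function of $\Car(f_E)$ satisfies $\Var N(\lambda)=\frac2{\pi^2\beta_E}\log\lambda+O(1)$ as $\lambda\to\infty$, where
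\[\beta_E=\beta\,\frac{\big(\sum_ja_j(a_j+b)^{-2}\big)\big(\sum_ja_j^{-1}\big)}{\sum_j(a_j+b)^{-2}}\bigg|_{s=s_*}.\]
In case (b) we have $\beta<\beta_E<M\beta$, and $E\mapsto\beta_E$ is constant on no interval.
\end{enumerate}
\end{thm}

For example, two real ($\beta=1$) factors of the same shape produce the determinantal sine process of the GUE, and four produce the bulk limit of the GSE. For $M=2$ the parameter of \cite{G} is the limit of $\beta_E$ as $E\uparrow E_+$; see Section 4.

The case $M=1$, including the energy $E_0$, is due to Jacquot and Valk\'o \cite{JV}. From \cite{VV,JV} we take the plan of matching two phases started at opposite ends of the matrix; see also \cite{KS}. That other tridiagonal models can lead to other carousels is discussed in \cite[Section 5.3]{VV}, and such limits are proved for random Schr\"odinger operators in \cite{KVV,H}. We know of no earlier bulk result for $P_n$ with $M\ge2$. This matrix is neither symmetric nor tridiagonal, and its transfer matrices have $2M-2$ hyperbolic directions. Sadel and Vir\'ag \cite{SV} obtain diffusion limits in the presence of hyperbolic directions, for a constant unperturbed transfer matrix with no parabolic channel. Here the unperturbed matrix varies and passes through a parabolic point at $s_*$, and that point determines $\beta_E$.

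We prove Theorem \ref{main} in Section 2 and Theorem \ref{class} in Section 3. Section 4 contains some remarks.

\section{Proof of Theorem \ref{main}}
\subsection{The tridiagonal factors}
Number rows and columns from the bottom and conjugate every factor by $\diag(\sigma^k)$. Then $X_j=B_j^TB_j$, where
\[(B_ju)_k=a_{j,k}u_k+b_{j,k}u_{k+1},\qquad a_{j,k}=\frac{\chi_{\beta(\kappa_j-n+k)}}{\sqrt{\beta n}},\qquad b_{j,k}=\frac{\sigma\chi_{\beta k}}{\sqrt{\beta n}}.\]
Here $u_{n+1}=0$, and the $b_{j,n}$ are independent dummy variables.

In this section all deterministic objects are formed with $\kappa_j/n-1$ in place of $g_j$. They converge to their limiting versions and all bounds are locally uniform in these parameters, so we suppress the distinction.

The Chernoff bound gives $\Prob(|\chi_d-\sqrt d|>t)\le2e^{-t^2/2}$. We may therefore condition every variable on $|\chi_d-\sqrt d|\le\log n$. This preserves independence, and changes the joint law and each moment by less than any power of $n$. Put $\epsilon_n=n^{-1/2}\log n$. The fluctuations $\hat a_{j,k}=a_{j,k}-a_j(k/n)$ and $\hat b_{j,k}=b_{j,k}-b(k/n)$ are now surely $O(\epsilon_n)$. For $k/n$ bounded away from $0$,
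\begin{equation}\label{mom}
\E\hat a_{j,k}=-\frac1{4\beta n\,a_j(k/n)}+O(n^{-2}),\quad\E\hat a_{j,k}^2=\frac1{2\beta n}+O(n^{-2}),\quad\E|\hat a_{j,k}|^p=O(n^{-p/2}),
\end{equation}
and likewise for $b$. Moments of order $p\le4$ suffice throughout.

\subsection{Notation and setup}
The equation $P_nu=zu$ says that $u^M=u$ and $u^{j-1}=X_ju^j$ lead to $u^0=zu^M$. Put
\[\bu_k=(u^1_k,\dots,u^M_k),\qquad Z(u^1,\dots,u^M)=(zu^M,u^1,\dots,u^{M-1}),\]
and let $\ba_k,\bb_k$ be the diagonal matrices with entries $a_{j,k},b_{j,k}$. The equation becomes
\begin{equation}\label{system}
\bh_k=\ba_k\bu_k+\bb_k\bu_{k+1},\qquad\by_{k+1}=\bb_k\bh_k,\qquad\ba_k\bh_k+\by_k=Z\bu_k,
\end{equation}
with $\by_1=\bu_{n+1}=0$. Thus $(\bu_{k+1},\by_{k+1})=T(\ba_k,\bb_k,z)(\bu_k,\by_k)$, where
\[T(\ba,\bb,z)=\begin{bmatrix}(\ba\bb)^{-1}(Z-\ba^2)&-(\ba\bb)^{-1}\\ \ba^{-1}\bb Z&-\ba^{-1}\bb\end{bmatrix}.\]
We pass to the exterior power. Let $\cT=\det(\ba\bb)\,\Lambda^MT$, $\cT_k=\cT(\ba_k,\bb_k,z)$ and $\mathbf e=e_1\wedge\dots\wedge e_M$. The $\cT_k$ are independent, and $z$ is an eigenvalue of $P_n$ exactly when
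\begin{equation}\label{char}
\langle\mathbf e,\cT_n\cdots\cT_1\mathbf e\rangle=0.
\end{equation}
We write $T(s,z)$ and $\cT(s,z)$ for the matrices with the deterministic entries $a_j(s),b(s)$.

For $s,z>0$ consider the following equation for $c$:
\begin{equation}\label{disp}
\prod_jx_j(c)=z,\qquad x_j(c)=a_j^2+b^2+2a_jbc.
\end{equation}
On the open half-line where all $x_j(c)>0$, the product has nonzero derivative and range $(0,\infty)$. Let $c(s,z)$ be the root on this half-line; it is simple and real analytic in $(s,z)$. The closure of the half-line contains $[-1,1]$, so no other root lies in $[-1,1]$. We have $c(s,E)>1$ for $s<s_*$ and $c(s,E)=\cos\theta(s)$ for $s>s_*$. Differentiating \eqref{disp} gives
\begin{equation}\label{dc}
z\,\partial_zc=\frac1{2b\sum_ja_j/x_j},\qquad\partial_sc(s_*,E)=-\frac{\sum_j1/a_j}{2s_*\sum_ja_j/x_j}<0.
\end{equation}

For $\nu>0$ let
\[R_\nu(c)=\begin{bmatrix}c&(c^2-1)/\nu\\ \nu&c\end{bmatrix}.\]
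This has determinant $1$, and $R_{\sin\theta}(\cos\theta)$ is the rotation by $\theta$. If $(X,Y)$ is the image of a fixed nonzero vector under $R_\nu(c)$, then
\begin{equation}\label{twist}
\partial_c\arg(X+iY)=-\frac{(\nu X-cY)^2+Y^2}{\nu(X^2+Y^2)}<0.
\end{equation}

\begin{lem}\label{frames}
(i) $\cT$ is a polynomial in $\ba,\bb,z$. For $0\le s<s_*$, the matrix $\cT(s,E)$ has a simple eigenvalue of strictly largest modulus. For $z$ near $E$, the dominant eigenvector of $\cT(0,z)$ is $\mathbf e$.

(ii) There are $\gamma\in(0,1)$ and, on a real neighborhood of $[s_*,1]\times\{E\}$, a smooth real function $\mu\ne0$ and a smooth real invertible matrix $G$ such that
\[G^{-1}\cT(s,z)G=\mu\,\diag\big(R_1(c(s,z)),\Gamma(s,z)\big),\qquad\|\Gamma\|\le\gamma.\]
The first two coordinates of $G(1,E)^T\mathbf e$ do not both vanish.
\end{lem}
\begin{proof}
Let $\varrho_j$ be the $j$th row of $[Z,\,-I]$. Rows $j$ and $M+j$ of $T$ are $(a_jb_j)^{-1}(\varrho_j-a_j^2e_j)$ and $a_j^{-1}b_j\varrho_j$. A minor may use neither of them, the first, the second, or both. After multiplication by $a_jb_j$, the respective contributions are
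\[a_jb_j,\qquad\varrho_j-a_j^2e_j,\qquad b_j^2\varrho_j,\qquad-a_jb_j\,e_j\wedge\varrho_j.\]
So $\cT$ is a polynomial. At $\bb=0$ its range lies in the span of $\mathbf e$, on which it acts by $\det(Z-\ba^2)=(-1)^M(\prod a_j^2-z)$. Since $E\ne E_0$, this proves (i) at $s=0$.

With constant entries and $s>0$, the system \eqref{system} is equivalent to
\[\bu_{k+1}+\bu_{k-1}=2Q\bu_k,\qquad Q=(2b\ba)^{-1}(Z-\ba^2-b^2).\]
The eigenvalues of $Q$ are the roots of \eqref{disp}, and each root $c'$ gives two eigenvalues $w$ of $T$ through $w+w^{-1}=2c'$. For $0<s<s_*$ and $z=E$ no root lies in $[-1,1]$. Then $T$ has $M$ eigenvalues outside the unit circle and $M$ inside, and (i) follows.

Near $[s_*,1]\times\{E\}$ we have a smooth $T$-invariant splitting $\R^{2M}=\mathcal U\oplus\mathcal C\oplus\mathcal S$. The plane $\mathcal C$ belongs to the root $c(s,z)$. The spaces $\mathcal U$ and $\mathcal S$, each of dimension $M-1$, belong to the remaining eigenvalues outside and inside the unit circle. The solutions in $\mathcal C$ are
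\[\bu_k=u_k\br,\qquad r_j=(x_1\cdots x_j)^{-1},\qquad u_{k+1}+u_{k-1}=2cu_k.\]
In the coordinates $(u_k-cu_{k-1},u_{k-1})$, $T$ acts on $\mathcal C$ as $R_1(c)$. Hence $\cT$ acts on the plane $\Lambda^{M-1}\mathcal U\wedge\mathcal C$ as $\mu R_1(c)$, with $\mu=\det(b\ba)\det(T|_{\mathcal U})$.

On the invariant complement of this plane, $\Gamma=\cT/\mu$ has spectral radius less than some $\gamma<1$, provided the neighborhood is a small enough rectangle. Choose there a smooth frame which is orthonormal for the norm $(\sum_{l\ge0}\gamma^{-2l}|\Gamma^lx|^2)^{1/2}$. This gives $G$.

For the last claim, a solution in $\mathcal U$ with $\bu_0=0$ satisfies $\bu_{-k}=-\bu_k$. It then decays in both directions and so vanishes. Thus $(\bu,\by)\mapsto\bu$ maps $\mathcal U$ injectively into, and hence onto, the $Q$-invariant complement of $\br$. It therefore maps $\mathcal U\oplus\mathcal C$ onto $\R^M$, which shows that $\mathbf e$ is not orthogonal to $\Lambda^{M-1}\mathcal U\wedge\mathcal C$.
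\end{proof}

\subsection{Outline of the proof}
Fix $L>0$, and for $|\lambda|\le L$ set
\[z=E\exp\Big(-\frac{\sigma\lambda}{2\pi\rho n}\Big).\]
The sign is harmless because $\Car(f_E)$ is reflection invariant. A dot denotes $\partial_\lambda$. By \eqref{dc} we have $-\dot c\asymp1/n$. Write $c_k=c(k/n,E)$ and $\theta_k=\theta(k/n)$.

Choose $\eta>0$ small, and then $\delta_0>0$ so that $|c(s,E)^2-1|<\eta^2$ and Lemma \ref{frames}(ii) applies for $|s-s_*|\le\delta_0$. In this range $R_\eta(c)=I+O(\eta)$. We take $\eta$ so small that this matrix has norm less than $\gamma^{-1/2}$ and turns no vector by more than $1/10$. For small $\delta\in(0,\delta_0)$ put
\[k_0=\lceil n(s_*-\delta_0)\rceil,\qquad m=\lfloor n(s_*+\delta)\rfloor.\]

We cut the product \eqref{char} at $m$. With $G_{k,\nu}=G(k/n,z)\diag(1,\nu^{-1},I)$, let
\begin{align*}
V_k&\propto G_{k,\eta}^{-1}\cT_{k-1}\cdots\cT_1\mathbf e,&&k_0\le k\le m,\\
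\tilde V_k&\propto G_{k,\sin\theta_k}^T\cT_k^T\cdots\cT_n^T\mathbf e,&&m\le k\le n+1.
\end{align*}
We divide out the scalars $\mu(k/n,z)$, so that
\[V_{k+1}=(D_k+\cE_k)V_k\quad(k<m),\qquad\tilde V_k=(D_k+\cE_k)^T\tilde V_{k+1}\quad(k\ge m).\]
Here $D_k=\diag(R_\nu(c),\Gamma)$ at $(k/n,z)$, with $\nu=\eta$ for $k<m$ and $\nu=\sin\theta_k$ for $k\ge m$. The error $\cE_k$ is a smooth function of $(k/n,z,\hat\ba_k,\hat\bb_k,1/n)$ which vanishes when the last three arguments do. So the $\cE_k$ are independent, and
\begin{equation}\label{err}
\|\cE_k\|+n\|\dot\cE_k\|\le C\epsilon_n,\qquad\|\E\cE_k\|\le C/n,\qquad\E\|\cE_k\|^p\le Cn^{-p/2}.
\end{equation}
Constants may depend on $L$. For $k<m$ they do not depend on $\delta$.

Write $V_k$ and $\tilde V_k$ as positive multiples of
\[(\cos\phi_k,\sin\phi_k,\omega_k)\qquad\text{and}\qquad(\cos\tilde\phi_k,-\sin\tilde\phi_k,\tilde\omega_k).\]
All phases are chosen continuous in $\lambda$. To match the two frames at $m$, write $\cos\phi_m+i\eta^{-1}\sin\theta_m\sin\phi_m=\varrho e^{i\psi_m}$ with $\varrho>0$. Then \eqref{char} reads
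\begin{equation}\label{match}
\cos(\psi_m+\tilde\phi_m)+\varrho^{-1}\omega_m\cdot\tilde\omega_m=0,
\end{equation}
and the functions $\psi_m$ and $\tilde\phi_m$ are independent.

Three lemmas remain. Lemma \ref{cone} replaces Sturm oscillation theory: both phases increase with $\lambda$, and the second term of \eqref{match} is negligible. Lemma \ref{turn} shows that $\psi_m$ is almost constant in $\lambda$ when $\delta$ is small. Lemma \ref{diff} shows that $\tilde\phi_m$ produces the carousel.

\subsection{Convergence}
Let $n_0=\lceil\log^2n\rceil$.

\begin{lem}\label{cone}
For fixed $\delta$ there are deterministic $\iota_n\to0$ such that, for large $n$, all $|\lambda|\le L$ and $k_0\le k\le m$,
\begin{equation}\label{coneeq}
\dot\phi_k>0,\qquad|\omega_k|\le\iota_n^2,\qquad|\dot\omega_k|\le\iota_n\dot\phi_k.
\end{equation}
The same holds for $\tilde\phi_k,\tilde\omega_k$ when $m\le k\le n-n_0$. Moreover $|\omega_k|\le C\epsilon_n$ for $k\ge k_0+n_0$, and $\eta\cot\phi_{k_0}=(c_{k_0}^2-1)^{1/2}+o(1)$.
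\end{lem}
\begin{proof}
We first check the starting values. By Lemma \ref{frames}(i) there is a closed complex disc $U$ about $E$ such that $\cT(s,z)$ has a dominant eigenline $\mathfrak l(s,z)$ for $0\le s\le s_*-\delta_0/2$ and $z\in U$. By compactness some fixed power $\cT(s,z)^l$ halves the projective distance to $\mathfrak l(s,z)$, on a neighborhood of fixed size. Since $\cT$ is a polynomial, $\cT_k-\cT(k/n,z)\to0$ uniformly, including for small $k$.

Let $d_k$ be the distance of $\cT_{k-1}\cdots\cT_1\mathbf e$ from $\mathfrak l(k/n,z)$. Then $d_1,\dots,d_l=o(1)$, and inductively $d_{k+l}\le d_k/2+o(1)$. Hence $d_{k_0}\to0$ uniformly on $U$. By Cauchy's estimate in an affine chart, the $z$-derivatives of the two lines also differ by $o(1)$ near $E$. In our frame $\mathfrak l$ is spanned by $(\sqrt{c^2-1},\eta,0)$. We choose the sign of $V_{k_0}$ so that $\phi_{k_0}\in(0,\pi/2)$. We obtain the last assertion of the lemma, along with
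\[\dot\phi_{k_0}\asymp1/n,\qquad|\omega_{k_0}|+n|\dot\omega_{k_0}|=o(1).\]

At the other end, $\|D_k\|\le1+O(1/n)$. So $\tilde V_{n-n_0}$ differs from $(D_n^T)^{n_0+1}\tilde V_{n+1}$ by $O(n_0\epsilon_n)$, and their $\lambda$-derivatives differ by $O(n_0^2\epsilon_n/n)$. The projection of $\tilde V_{n+1}$ on the first two coordinates is bounded away from zero, by Lemma \ref{frames}(ii). After the sign change in the second coordinate, $R_\nu^T$ becomes the conjugate of $R_\nu$ by a quarter turn, so it has the same monotonicity \eqref{twist}. Hence
\[n\dot{\tilde\phi}_{n-n_0}\ge n_0/C-C,\qquad|\tilde\omega_{n-n_0}|+n|\dot{\tilde\omega}_{n-n_0}|=o(1).\]
Thus \eqref{coneeq} holds at both starting indices if $\iota_n\to0$ slowly enough. We also arrange that $\epsilon_n=o(\iota_n^2)$.

The induction step is the same in both directions. Let $J=|R_\nu(c)(\cos\phi_k,\sin\phi_k)|$, so that $\gamma^{1/2}\le J\le\gamma^{-1/2}$. Without $\cE_k$, the phase map has derivative $J^{-2}$ and $\omega_k$ is sent to $\Gamma\omega_k/J$. By \eqref{twist}, \eqref{err} and the induction hypothesis,
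\begin{align*}
|\omega_{k+1}|&\le\gamma^{1/2}|\omega_k|+C\epsilon_n,\\
\dot\phi_{k+1}&\ge J^{-2}\dot\phi_k+\frac1{Cn}-C\epsilon_n(\dot\phi_k+1/n),\\
|\dot\omega_{k+1}|&\le\gamma J^{-1}\iota_n\dot\phi_k+C\iota_n^2(\dot\phi_k+1/n).
\end{align*}
Since $\gamma J^{-1}\le\gamma^{1/2}J^{-2}$, these imply \eqref{coneeq} at $k+1$ for large $n$. Iterating the first inequality gives the bound $C\epsilon_n$.
\end{proof}

\begin{lem}\label{turn}
There is $C$, independent of $\delta$, such that
\[\limsup_{n\to\infty}\E\big[(\psi_m(L)-\psi_m(-L))\wedge1\big]\le C\sqrt\delta.\]
\end{lem}
\begin{proof}
Fix $K\ge1$ and put $k_1=\lfloor ns_*-Kn^{1/3}\rfloor$ and $k_2=\lceil ns_*+Kn^{1/3}\rceil$. Let $\E_k$ denote expectation given the entries with index less than $k$. Constants do not depend on $K$ unless so marked.

\emph{Step 1: $k_0\le k\le k_1$.} Let $\ell=ns_*-k$, $r_k=\eta\cot\phi_k$ and $t_k=(c_k^2-1)^{1/2}$. By \eqref{dc}, $t_k\asymp\sqrt{\ell/n}$. Set $y_k=r_k/t_k-1$, and let $k_\dagger$ be the first $k\le k_1$ at which $|y_k|>1/2$ for $\lambda=L$ or $\lambda=-L$. If there is none, put $k_\dagger=\infty$.

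For these two values of $\lambda$ and $k<k_\dagger\wedge k_1$, Taylor expansion and \eqref{err} give
\begin{equation}\label{ricc}
r_{k+1}=c_k-\frac1{r_k+c_k}+\xi_k,\qquad|\E_k\xi_k|\le C/n,\quad\E_k|\xi_k|^p\le Cn^{-p/2}.
\end{equation}
The deterministic map fixes $t_k$, and $t_k/t_{k+1}=1+O(1/\ell)$. Therefore
\[y_{k+1}=\frac{y_k}{(r_k+c_k)(t_k+c_k)}+\xi_k',\qquad|\E_k\xi_k'|\le C/\ell,\quad\E_k|\xi_k'|^p\le C\ell^{-p/2}.\]
The denominator is at least $1+t_k$, so
\[\E_ky_{k+1}^4-y_k^4\le-\frac{t_k}2y_k^4+\frac{Cy_k^2}\ell+\frac C{\ell^2}\le\frac C{t_k\ell^2}\le Cn^{1/2}\ell^{-5/2}.\]
The right side sums to $O(K^{-3/2})$, and $y_{k_0}=o(1)$. By optional stopping, the event $\mathcal G=\{k_\dagger>k_1\}$ satisfies
\begin{equation}\label{good}
\Prob(\mathcal G^c)\le CK^{-3/2}+o(1).
\end{equation}

Up to and including time $k_\dagger\wedge k_1$, both $\phi_k(\pm L)$ lie in $(0,\pi)$. So $\Delta_k=r_k(-L)-r_k(L)$ is nonnegative there, by Lemma \ref{cone}. Subtracting the two equations \eqref{ricc} gives
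\[\E[\Delta_{k+1};k_\dagger>k+1]\le(1+t_k)^{-1}\E[\Delta_k;k_\dagger>k]+C/n.\]
As $t_k\ge n^{-1/3}/C$, it follows that
\begin{equation}\label{step1}
\E[\Delta_{k_1};\mathcal G]\le Cn^{-2/3}.
\end{equation}

\emph{Step 2: an expansion for $k_1\le k<m$.} Now put
\[\ell=(k\vee k_2)-ns_*,\qquad\vartheta_k=\theta_{k\vee k_2},\qquad\nu_k=\sin\vartheta_k\asymp\sqrt{\ell/n}.\]
Let $\zeta_k=V_k^1+i\eta^{-1}\nu_kV_k^2$ and $\psi_k=\arg\zeta_k$. This agrees with the earlier definition at $k=m$, and $\psi_k$ increases with $\lambda$. By Lemma \ref{cone}, the other coordinates of $V_k$ have norm at most $C\epsilon_n|\zeta_k|/\nu_k\le|\zeta_k|$.

The rescaling turns $R_\eta$ into $R_{\nu_k}$, and in the first two rows of $\cE_k$ it magnifies only the $(1,2)$ entry. Replacing $c(k/n,z)$ by $c_k$ costs $O(1/(n\nu_k))=O((n\ell)^{-1/2})$. Hence
\begin{equation}\label{zeta}
\zeta_{k+1}=e^{i\vartheta_k}\zeta_k+\ell^{-1}\mathcal B_k\zeta_k+\xi_k\Im\zeta_k+\xi_k'|\zeta_k|,
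\end{equation}
where now $\xi_k=\eta\nu_k^{-1}\cE_k^{12}$ and $\xi_k'$ collects the remaining errors. The real-linear map $\mathcal B_k$ is deterministic and independent of $\lambda$:
\begin{itemize}
\item For $k<k_2$ it is $\ell\,(R_{\nu_k}(c_k)-R_{\nu_k}(\cos\vartheta_k))$, which has norm at most $C\ell\nu_k\le C_K$.
\item For $k\ge k_2$ it is $\zeta\mapsto\frac i2\Im\zeta$, because $\nu_{k+1}/\nu_k=1+\frac1{2\ell}+O(\ell^{-2}+n^{-1})$.
\end{itemize}
Each of $\ell^{-2}$, $n^{-1}$ and $\nu_k/\ell$ is $O((n\ell)^{-1/2})$. So \eqref{err} gives
\[|\E\xi_k|+|\E_k\xi_k'|\le C(n\ell)^{-1/2},\qquad\E|\xi_k|^p\le C\ell^{-p/2},\qquad\E_k|\xi_k'|^p\le Cn^{-p/2}.\]
By \eqref{mom}, $n\E(\cE_k^{12})^2$ is a smooth function of $k/n$ up to $O(n^{-1/2})$. Hence $\E\xi_k^2=A/\ell+O((n\ell)^{-1/2})$, with $A$ bounded and independent of $k$ and $\lambda$.

The last three terms of \eqref{zeta} are surely $o(|\zeta_k|)$. Expanding $\Im\log(\zeta_{k+1}/\zeta_k)$ to second order yields
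\begin{equation}\label{drift}
\E_k(\psi_{k+1}-\psi_k)=\vartheta_k+\frac{H_k(\psi_k)}\ell+O\big((n\ell)^{-1/2}+\ell^{-3/2}\big),
\end{equation}
where
\[H_k(\psi)=\Im(e^{-i\psi}\mathcal B_ke^{i\psi})+\frac A2\sin^2\psi\,\sin2\psi.\]
The implied constant depends on $K$ only when $k<k_2$.

\emph{Step 3: $k_1\le k\le k_2$.} Let $I_k=\E[\psi_k(L)-\psi_k(-L);\mathcal G]$. On $\mathcal G$ we have $\psi_{k_1}=\operatorname{arccot}(r_{k_1}/\nu_{k_1})$, so \eqref{step1} gives $I_{k_1}\le Cn^{-1/3}$. The function $H_k$ is $C_K$-Lipschitz and the phase difference is nonnegative. Thus \eqref{drift} gives
\[I_{k+1}\le(1+C_Kn^{-1/3})I_k+C_Kn^{-1/2}.\]
After $O(Kn^{1/3})$ steps we get $I_{k_2}\le C_Kn^{-1/6}$.

\emph{Step 4: $k_2\le k\le m$.} Here $H_k$ is a fixed linear combination of $\sin2\psi$ and $\sin4\psi$. For $p=2,4$ let $F_k=\E[e^{ip\psi_k};\mathcal G]$. By \eqref{zeta}, $F_{k+1}=e^{ip\vartheta_k}F_k+O(1/\ell)$. The weights $w_k=\ell^{-1}(e^{ip\vartheta_k}-1)^{-1}$ satisfy $|w_k|\le Cn^{1/2}\ell^{-3/2}$ and $|w_{k+1}-w_k|\le C|w_k|/\ell$. Summation by parts gives
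\[\sum_{k=k_2}^{m-1}\frac{F_k}\ell=\sum_{k=k_2}^{m-1}w_k\big(F_{k+1}-F_k+O(1/\ell)\big)=O(K^{-3/2}).\]
Sum \eqref{drift} for $\lambda=\pm L$ and subtract. This gives $I_m\le CK^{-3/2}+C\sqrt\delta+o(1)$. Adding \eqref{good} and letting $n\to\infty$, then $K\to\infty$, proves the lemma.
\end{proof}

\begin{lem}\label{diff}
Fix $\delta$ and a finite set of $\lambda$'s in $[-L,L]$ containing $0$. There are deterministic constants $C_n$ such that, jointly in $\lambda$,
\[2\tilde\phi_m(\lambda)-C_n\stackrel d\to\Phi+\alpha_\lambda(\tau(s_*+\delta)).\]
Here $\alpha_\lambda$ solves \eqref{sse} with $f=f_E$, and $\Phi$ is Gaussian with variance at least $\tau(s_*+\delta)$.
\end{lem}
\begin{proof}
For $k\ge m$ write the upper $2\times2$ block of $D_k+\cE_k$ in complex form as
\[\zeta\mapsto e^{i\theta_k}\big((1+p_k)\zeta+q_k\bar\zeta\big).\]
Transposing, we obtain for $k<n-n_0$
\begin{equation}\label{back}
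\tilde\phi_k-\tilde\phi_{k+1}=\theta_k+\Im\log\big(1+p_k+\bar q_ke^{-2i\theta_k-2i\tilde\phi_{k+1}}+\xi_k\big).
\end{equation}
The term $\xi_k$ is linear in $\cE_k$, with coefficients $O(|\tilde\omega_{k+1}|)=o(1)$ which are independent of $\cE_k$. It therefore contributes $o(1/n)$ to conditional means and covariances.

By \eqref{mom}, $n$ times any first or second moment of $(p_k,q_k)$ is uniformly within $o(1)$ of a continuous function of $k/n$. The parts of $p_k,q_k$ of order $n^{-1/2}$ do not depend on $\lambda$. The complex-linear part of $R_\nu(c)$ is $c+\frac i2(\nu+(1-c^2)/\nu)$, and its $c$-derivative at $(c,\nu)=(\cos\theta,\sin\theta)$ is $-ie^{i\theta}/\sin\theta$. So by \eqref{dc},
\begin{equation}\label{pk}
p_k(\lambda)-p_k(0)=\frac{i\lambda}{2\pi\rho\,n\,v(k/n)}+o(1/n).
\end{equation}

Next we compute $\E|q_k|^2$. Let $\hat T$ be the first-order variation of $T=T(k/n,E)$ due to $\hat\ba_k,\hat\bb_k$. The resulting relative variation of $\cT$, compressed to $\Lambda^{M-1}\mathcal U\wedge\mathcal C$, is a real scalar plus the $\mathcal C$-block of $T^{-1}\hat T$. Let $Y_\pm$ be the eigenvectors of $T$ given by the solutions $\bu_l=e^{\pm il\theta}\br$ at $l=0$. To first order, and up to a factor of modulus one, $q_k$ is the coefficient of $Y_+$ in $T^{-1}\hat TY_-$.

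Let primes refer to the system \eqref{system} with $Z^T$ in place of $Z$, and let
\[\Omega(Y',Y)=\bu'\cdot\by-\by'\cdot\bu,\]
where the dot is bilinear. Substituting \eqref{system} gives $\Omega(T'Y',TY)=\Omega(Y',Y)$ and
\[\Omega(T'Y',\hat TY)=\bu_0'\cdot\hat\ba_k\bh_0+\bh_0'\cdot\hat\ba_k\bu_0+\bu_1'\cdot\hat\bb_k\bh_0+\bh_0'\cdot\hat\bb_k\bu_1.\]
Take for $Y'$ the solution $\bu_l'=e^{-il\theta}\br'$ with $r_j'=x_1\cdots x_{j-1}$, so that $r_jr_j'=1/x_j$. Then $\Omega(Y',\cdot)$ is a left eigenvector of $T$ for $e^{i\theta}$, and $\Omega(Y',Y_+)=-i\sigma v$. The coefficient we want is therefore
\[\frac{\Omega(T'Y',\hat TY_-)}{\Omega(Y',Y_+)}=\frac{2i\sigma}v\sum_j\frac{(a_j+be^{-i\theta})(\hat a_{j,k}+e^{-i\theta}\hat b_{j,k})}{x_j}.\]
By independence and \eqref{mom},
\begin{equation}\label{qk}
2n\E|q_k|^2=\frac{8S}{\beta v^2}+o(1)=|\tau'(k/n)|+o(1).
\end{equation}

Now expand \eqref{back} to second order, and consider the increments $2(\tilde\phi_k-\tilde\phi_{k+1}-\theta_k)$. By \eqref{pk} and \eqref{qk}, $n$ times their conditional means and covariances equal, at $s=k/n$,
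\[\frac\lambda{\pi\rho\,v(s)}+\mathfrak m(s)\qquad\text{and}\qquad\mathfrak a(s)+|\tau'(s)|\cos\big(2\tilde\phi_{k+1}(\lambda)-2\tilde\phi_{k+1}(\lambda')\big),\]
up to $o(1)$ and oscillatory terms. Here $\mathfrak m$ and $\mathfrak a\ge0$ are continuous and independent of $\lambda,\lambda'$. Each oscillatory term is a continuous function of $k/n$ times $e^{\pm2i\tilde\phi_{k+1}(\lambda)}$ or $e^{\pm2i(\tilde\phi_{k+1}(\lambda)+\tilde\phi_{k+1}(\lambda'))}$.

In one step such an exponent advances by $p\theta_k+O(\epsilon_n)$, with $p\in\{\pm2,\pm4\}$. So its exponential has average at most
\[\min\Big(1,\frac2{l\,|e^{ip\theta_k}-1|}\Big)+o(1)\]
in modulus over a block of fixed length $l$. We have $e^{ip\theta(s)}=1$ only if $\theta(s)=\pi/2$, that is, if $\prod_j(2s+g_j)=E$, and this holds for at most one $s$. Letting $n\to\infty$ and then $l\to\infty$ shows that all partial sums of the oscillatory terms are uniformly $o(n)$.

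The jumps are $O(\epsilon_n)$, and we have identified the accumulated drift and covariance. The diffusion approximation theorem \cite[Theorem 7.4.1]{EK} thus gives convergence, in the time variable $u=1-s$, to the unique solution of the Lipschitz system
\[d\Phi_\lambda=\Big(\frac\lambda{\pi\rho v}+\mathfrak m\Big)du+\sqrt{\mathfrak a}\,dB+\sqrt{|\tau'|}\,\Re(e^{-i\Phi_\lambda}dW),\qquad\Phi_\lambda(0)=0,\]
where $B$ is a real Brownian motion independent of $W$. The initial condition holds because $\tilde\phi_{n-n_0}(\lambda)$ is within $o(1)$ of a deterministic number independent of $\lambda$, by the proof of Lemma \ref{cone}.

The process $\Phi_0$ is Gaussian with variance at least $\tau(s)$. Also $\int e^{-i\Phi_0}dW$ is a complex Brownian motion, and $1/(\pi\rho v)=f_E(\tau)|\tau'|$. So in the clock $\tau$ the differences $\Phi_\lambda-\Phi_0$ solve \eqref{sse}.
\end{proof}

We can now finish the proof. Let $\Theta=\psi_m+\tilde\phi_m$. By Lemma \ref{cone}, $\dot\Theta>0$, and the second term in \eqref{match} is $o(1)$ together with its derivative with respect to $\Theta$. Suppose $2\Theta(0)$ and $2\Theta(\lambda)$ stay a fixed distance away from $\pi+2\pi\mathbb Z$. Then for large $n$ the number of solutions of \eqref{match} between $0$ and $\lambda$ equals the number of points of $\pi+2\pi\mathbb Z$ between $2\Theta(0)$ and $2\Theta(\lambda)$. This is also the number of eigenvalues, since they are simple.

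Let $n\to\infty$ and then $\delta\to0$, so that $\tau(s_*+\delta)\to\infty$. By Lemmas \ref{turn} and \ref{diff}, the differences $2\Theta(\lambda)-2\Theta(0)$ converge jointly in law to $\alpha_\lambda(\infty)=2\pi N(\lambda)$. By the independence of the two phases, for each integer $p\ne0$,
\[\limsup_{n\to\infty}|\E e^{2ip\Theta(0)}|\le e^{-p^2\tau(s_*+\delta)/2}.\]
So $2\Theta(0)$ becomes uniform modulo $2\pi$. With probability arbitrarily close to one, both endpoints are then away from $\pi+2\pi\mathbb Z$, and the signed count is the integer nearest to $(\Theta(\lambda)-\Theta(0))/\pi$. The finite-dimensional distributions of the eigenvalue counting function therefore converge to those of $N$. Since $L$ is arbitrary, Theorem \ref{main} follows.\qed

\section{Proof of Theorem \ref{class}}
For a single $\lambda>0$, equation \eqref{sse} is equivalent in law to $d\alpha=\lambda f\,dt+2\sin(\alpha/2)\,dB$. We use the following facts from \cite[Proposition 9]{VV} and \cite[Proposition 5]{HV}.
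\begin{itemize}
\item The solution is monotone in the drift and in the initial value, and it never crosses a multiple of $2\pi$ downward.
\item The process $\alpha(t)-\lambda\int_0^tf$ is a uniformly integrable martingale.
\item The limit $\alpha(\infty)$ has exponential tails, uniformly for bounded $\lambda\int f$.
\end{itemize}
Comparing with the solutions started at the two nearest multiples of $2\pi$ gives one more. Conditionally on the past, an increment of $\alpha$ is stochastically bounded above and below by a solution started afresh at $0$, shifted by $\pm2\pi$.

We also use a theorem of Holcomb and Valk\'o \cite[Theorem 7 and equation (11)]{HV}. For $f\equiv1$, the process $\alpha_\lambda/\lambda$ satisfies a large deviation principle on $C[0,h]$ with speed $\lambda^2$. Its good rate function is $\int_0^h\mathcal I(g')$ on nondecreasing absolutely continuous paths $g$ starting at $0$. Here $\mathcal I\ge0$ is strictly convex, $\mathcal I(1)=0$ and $\mathcal I(0+)=1/8$.

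\begin{lem}\label{ident}
Let $f$ be positive and continuous, with exponential decay. Then the law of $\Car(f)$ determines the Lebesgue measure of $\{f>y\}$ for every $y>0$.
\end{lem}
\begin{proof}
For $x>0$ let $\Psi(x)=\inf_{q>0}(xq+\mathcal I(q))$. This function is continuous, and $0<\Psi(x)\le\min(x,1/8)$. If the speed function is a constant $y$, Varadhan's lemma gives
\[-\lambda^{-2}\log\E e^{-x\lambda\alpha_\lambda(h)}\to hy^2\Psi(x/y).\]
For general $f$, divide $[0,T]$ into finitely many intervals and bound $f$ on each by its minimum and maximum. Apply the Markov property and the comparison above on each interval. The shifts by $2\pi$ cost only a factor $e^{O(\lambda)}$. Refining the partition, we find
\[-\lambda^{-2}\log\E e^{-x\lambda\alpha_\lambda(T)}\to\int_0^Tf^2\Psi(x/f)\,dt.\]
The increment $\alpha_\lambda(\infty)-\alpha_\lambda(T)$ is at least $-2\pi$ and has conditional mean $\lambda\int_T^\infty f$. By Jensen's inequality it contributes a factor between $\exp(-x\lambda^2\int_T^\infty f)$ and $e^{2\pi x\lambda}$. Letting $T\to\infty$ gives
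\[-\lim_{\lambda\to\infty}\lambda^{-2}\log\E e^{-2\pi x\lambda N(\lambda)}=\int_0^\infty f^2\Psi(x/f)\,dt.\]
Multiply by $x^{p-3}$, with $1<p<2$, and integrate over $x>0$. The result is $\int f^p\,dt$ times the finite positive constant $\int_0^\infty x^{p-3}\Psi(x)\,dx$. So the law of $\Car(f)$ determines $\int f^p$ for $1<p<2$, and uniqueness of the Mellin transform completes the proof.
\end{proof}

For (a), all $x_j$ equal $x=E^{1/M}$, and $s\,a_j^2\sin^2\theta=x(s-s_*)$. Hence
\[v=2M\sqrt{\frac{s-s_*}x},\qquad S=\frac Mx,\qquad\tau=\frac2{M\beta}\log\frac{1-s_*}{s-s_*}.\]
Thus $f_E(t)$ is proportional to $e^{-M\beta t/4}$, and its integral is $1$.

For (c), note that $v^2=4s(1-c^2)(\sum a_j/x_j)^2$ is analytic at $s_*$. By \eqref{dc} its derivative there is $4S\beta_E/\beta$. It follows that $\tau(s)=-\frac2{\beta_E}\log(s-s_*)+O(1)$, and that $f=f_E$ satisfies
\begin{equation}\label{tail}
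f(t)\asymp e^{-\beta_Et/4},\qquad f'(t)/f(t)\to-\beta_E/4\quad(t\to\infty).
\end{equation}
We now argue as in the central limit theorem of \cite{KVV}. Put $T=(4/\beta_E)\log\lambda$. It\^o's formula for $\sin\alpha/(\lambda f)$ gives
\[\E\int_0^T\cos\alpha\,dt=\frac{\E\sin\alpha(T)}{\lambda f(T)}+\E\int_0^T\frac{\sin\alpha\,(f'/f+1-\cos\alpha)}{\lambda f}\,dt=O(1).\]
Therefore $\Var\alpha(T)=\E\int_0^T(2-2\cos\alpha)\,dt=2T+O(1)$. The total drift after time $T$ is $O(1)$, so the remaining martingale increment has bounded variance. Dividing by $4\pi^2$ gives the variance formula.

Suppose from now on that the $g_j$ are not all equal. Keeping only the diagonal terms in the numerator of $\beta_E$ shows that $\beta_E>\beta$. At $s_*$ we also have
\[\Big(M-\frac{\beta_E}\beta\Big)S=\sum_{j<l}\Big(\frac{a_j}{(a_j+b)^2}-\frac{a_l}{(a_l+b)^2}\Big)\Big(\frac1{a_j}-\frac1{a_l}\Big)>0,\]
because $a/(a+b)^2$ is strictly decreasing for $a>|b|$. So $\beta_E<M\beta$.

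The parameter $b=\sigma\sqrt{s_*}$ is a continuous, strictly increasing function of $E$. With $a_j=\sqrt{b^2+g_j}$, the formula for $\beta_E$ is analytic in $b>0$. It is analytic on all of $\R$ when every $g_j>0$, which is the only case in which negative $b$ occurs. It is less than $M\beta$ and tends to $M\beta$ as $b\to\infty$, so it is constant on no interval. This proves (c).

For (b), suppose that $\Car(f_E)=\Sine_{\beta'}$. By \eqref{tail}, $f$ is eventually strictly decreasing, so $\{f>y\}$ is an interval starting at $0$ for all small $y$. Lemma \ref{ident} then gives $f(t)=\frac{\beta'}4e^{-\beta't/4}$ for all large $t$. In particular $\beta'=\beta_E$. Moreover $f(t)=\frac{\beta'}4\int_t^\infty f$ for large $t$, which says that
\begin{equation}\label{identity}
\frac{\beta\,v(s)}{S(s)}=2\beta'\int_{s_*}^s\frac{du}{v(u)}
\end{equation}
for $s$ slightly larger than $s_*$. Both sides are analytic on the whole half-line $(s_*,\infty)$, so \eqref{identity} holds there.

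Now let $s\to\infty$, and again write $x=E^{1/M}$. We have
\[x_j=(a_j-\sqrt s)^2+\frac{a_j}{\sqrt s}\cdot2s(1+\sigma\cos\theta),\qquad\prod_jx_j=E.\]
Hence $2s(1+\sigma\cos\theta)$, $s\sin^2\theta$ and all the $x_j$ tend to $x$. Thus $v\sim2M\sqrt{s/x}$ and $S\to M/x$. The two sides of \eqref{identity} are asymptotic to $2\beta\sqrt{sx}$ and $2\beta'\sqrt{sx}/M$. This forces $\beta'=M\beta$, contradicting $\beta'=\beta_E<M\beta$.\qed

\section{Some remarks}
Take $M=2$, $\kappa_1=p$ and $\kappa_2=q$. As $E\uparrow E_+$ we have $s_*\to1$, and
\[\frac{\beta_E}\beta\to1+\lim_{n\to\infty}\frac{p(\sqrt n+\sqrt q)^2+q(\sqrt n+\sqrt p)^2}{\sqrt{pq}\,\big((\sqrt n+\sqrt p)^2+(\sqrt n+\sqrt q)^2\big)}.\]
This is the constant $C=\beta_0/\beta$ defined by the first expression in \cite[(2.8)]{G}. Indeed, in the notation used there and with $A_i=\sigma_{n,i}/\mu_{n,i}$, that expression is the limit of
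\[\frac{\big(\sum_iA_im_{n,i}^2\big)\big(\sum_iA_i/m_{n,i}\big)}{\sum_iA_i^2m_{n,i}},\]
and the three summands are $\sqrt{ni}/\mu_{n,i}$, $1/\sqrt{ni}$ and $1/\mu_{n,i}$. The closed form printed in \cite[(2.8)]{G} has the two squares in the numerator interchanged, which appears to be a misprint. At the other end of the spectrum, if $g_1=0<g_2$, then $\beta_E\to\beta$ as $E\downarrow0$.

The number variance depends to leading order only on the entries near the turning point $s_*$. Large gaps depend on all entries above it. By \cite[Theorem 13]{VV}, $\log\Prob(N(\lambda)=0)\sim-\lambda^2\|f\|_2^2/8$ for exponentially decaying $f$ of bounded variation. For $\Car(f_E)$ this reads
\[\log\Prob(N(\lambda)=0)\sim-\frac{\beta\lambda^2}{64\pi^2\rho^2}\int_{s_*}^1\frac{ds}{S(s)}.\]

The value of $\beta$ enters the limit in Theorem \ref{main} only through \eqref{qk}. If the $j$th factor has its own parameter $\beta_j$, the same proof applies with $S/\beta$ replaced by $\sum_j(\beta_jx_j)^{-1}$. For equal aspect ratios and admissible $E$, the limit is then the Sine process with index $M^2/\sum_j\beta_j^{-1}$.

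Finally, we have not treated $E=E_0$ when all $g_j>0$. There the turning point reaches the corner of the matrix and Lemma \ref{frames}(i) fails. We expect Theorem \ref{main} to hold at that energy with $s_*=0$, as it does for $M=1$.

\begin{thebibliography}{99}
\bibitem{DE} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.
\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{GK} F.~R. Gantmacher and M.~G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.
\bibitem{G} Z.~Gelbaum. On the largest eigenvalue of products from the $\beta$-Laguerre ensemble. arXiv:1301.5918, 2013.
\bibitem{H} Y.~Han. More scaling limits for 1d random Schr\"odinger operators with critically decaying and vanishing potentials. arXiv:2305.08205, 2023.
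\bibitem{HV} D.~Holcomb and B.~Valk\'o. Large deviations for the $\Sine_\beta$ and $\mathrm{Sch}_\tau$ processes. \emph{Probab. Theory Related Fields}, 163:339--378, 2015. Numbering as in arXiv:1311.2981.
\bibitem{JV} S.~Jacquot and B.~Valk\'o. Bulk scaling limit of the Laguerre ensemble. \emph{Electron. J. Probab.}, 16:314--346, 2011.
\bibitem{KS} R.~Killip and M.~Stoiciu. Eigenvalue statistics for CMV matrices: from Poisson to clock via random matrix ensembles. \emph{Duke Math. J.}, 146:361--399, 2009.
\bibitem{KVV} E.~Kritchevski, B.~Valk\'o, and B.~Vir\'ag. The scaling limit of the critical one-dimensional random Schr\"odinger operator. \emph{Comm. Math. Phys.}, 314:775--806, 2012.
\bibitem{LWZ} D.-Z. Liu, D.~Wang, and L.~Zhang. Bulk and soft-edge universality for singular values of products of Ginibre random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 52:1734--1762, 2016.
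\bibitem{SV} C.~Sadel and B.~Vir\'ag. A central limit theorem for products of random matrices and GOE statistics for the Anderson model on long boxes. \emph{Comm. Math. Phys.}, 343:881--919, 2016.
\bibitem{VV} B.~Valk\'o and B.~Vir\'ag. Continuum limits of random matrices and the Brownian carousel. \emph{Invent. Math.}, 177:463--508, 2009. Numbering as in arXiv:0712.2000.
\end{thebibliography}
\end{document}
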